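# A Short Proof of the Optimal Sampling Condition in Trigonometric Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Sugiyama and Ogawa's characterization of optimal sample points. For projection learning in a trigonometric polynomial space of dimension $\mu$, with $M\ge\mu$ samples and uncorrelated zero-mean noise of variance $\sigma^2>0$, the generalization error is minimized among injective sampling operators $A$ if and only if $A^*A=MI$. The minimum is $\sigma^2\mu/M$. The proof expands one square and sums one geometric series. It uses no eigenvalues, no generalized inverse, and no inequality other than $|t|^2\ge0$, and it covers any number of input variables. We also show that the characterization extends to finite-dimensional spaces whose kernel is constant on the diagonal if its normalized condition can be met, and that it can fail otherwise.

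## 1 Introduction

When a function is learned from noisy values, the error of the result depends on where the values are taken. Active learning asks for the best locations. Sugiyama and Ogawa [8] gave the answer for trigonometric polynomials as their Theorem 1, which is printed there without proof (a journal treatment is [9]).

The known arguments for results of this type fall into two classes. The first is spectral. It identifies the learning operator with the Moore–Penrose inverse, writes the error as $\sigma^2\sum_j1/\lambda_j$ with the eigenvalues $\lambda_j$ of $A^*A$, and minimizes this sum with $\sum_j\lambda_j$ fixed (e.g. Goyal, Kovačević and Kelner [2]). The second bounds the variance of each coefficient separately. It goes back to Hotelling's work on weighing designs [3], and its shortest form applies the Cauchy–Schwarz inequality to each row of an unbiased linear estimator (Moriguti [5]). A related bound, for the frame potential, is proved without eigenvalues by Ambrus [1].

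In this paper, we instead compute the distance from the learning operator to $A^*/M$. Its square, multiplied by $\sigma^2$, is exactly the excess of the error over $\sigma^2\mu/M$. The lower bound, the case of equality, and the form of the optimal learning operator can all be read from this one identity.

The theorem is not new, and the ingredients are classical. The row-by-row argument is the closest earlier work, and our identity can be regarded as a summed, exact form of it.¹ Completing a square is also the usual way to prove the Gauss–Markov theorem. There the square is centered at the least squares operator, which must be computed first. Here it is centered at $A^*/M$, which need not even be unbiased. The points that attain the bound form a rank-1 lattice, a standard design in Fourier regression (Riccomagno, Schwabe and Wynn [7]; Kuo et al. [4], Lemma 5). The proof relies on none of these references.

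¹ The descriptions of the proofs in [2], [3] and [5] are from memory. The proof in [9] was not available for comparison.

## 2 Formulation of supervised learning

This section fixes the model and the learning criterion, both as in [8].

### 2.1 Model and sampling operator

Let $N_1,\dots,N_L$ be positive integers, and put

$$\Lambda=\{k\in\mathbb Z^L:\ |k_l|\le N_l\text{ for all }l\},\qquad \mu=|\Lambda|=\prod_{l=1}^L(2N_l+1).$$

**Definition 1 (Trigonometric polynomial space)** *The space $H$ is the span of the functions $\varphi_k(x)=e^{ik\cdot x}$, $k\in\Lambda$, on $\mathcal D=[-\pi,\pi]^L$, with the inner product $\langle f,g\rangle=(2\pi)^{-L}\int_{\mathcal D}f\bar g\,dx$.*

The $\varphi_k$ form an orthonormal basis, and we identify each $f\in H$ with its coefficient vector. The reproducing kernel is $K(x,x')=\sum_k\varphi_k(x)\overline{\varphi_k(x')}$.

A target $f\in H$ is observed at sample points $x_1,\dots,x_M\in\mathcal D$, with repetitions allowed. The vector of observations is

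$$y=Af+n,\qquad A_{mk}=\varphi_k(x_m).$$

The matrix $A$ is the *sampling operator*. The noise $n$ has mean zero and covariance $E[nn^*]=\sigma^2I$ with $\sigma^2>0$.

For a matrix $B$, write $\|B\|_F^2$ for the sum of the squared moduli of its entries. Since $\sum_k|\varphi_k(x)|^2=K(x,x)=\mu$ for all $x$, every choice of sample points gives

$$\|A\|_F^2=M\mu. \tag{1}$$

### 2.2 Learning criterion

As in the theorem of [8], the sample points are constrained so that the null space $\mathcal N(A)$ is $\{0\}$. This forces $M\ge\mu$. A linear *learning operator* $X$ produces the result $f_0=Xy$. If $XA=I$, then $f_0-f=Xn$, and hence

$$E\|f_0-f\|^2=\sum_k\sum_{m,m'}X_{km}\overline{X_{km'}}\,E[n_m\overline{n_{m'}}]=\sigma^2\|X\|_F^2. \tag{2}$$

**Definition 2 (Projection learning, Ogawa [6])** *When $\mathcal N(A)=\{0\}$, the projection learning operator is the $X$ that minimizes $E\|Xn\|^2$ subject to $XA=I$. Its generalization error $E\|f_0-f\|^2$ is denoted by $J_G$.*

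The general constraint in [6, 8] equates $XA$ with the orthogonal projection onto the range of $A^*$, and this projection is $I$ when $\mathcal N(A)=\{0\}$. By Eq.(2), the definition selects the point of least Euclidean norm in a nonempty affine space, so the operator exists and is unique. No formula for it will be needed.

## 3 Active learning in trigonometric polynomial space

In this section, we prove the optimality condition and then draw its consequences.

**Theorem 1 (Sugiyama and Ogawa [8])** *Let $H$ be a trigonometric polynomial space of dimension $\mu$, let $M\ge\mu$, and let the noise covariance be $\sigma^2I$ with $\sigma^2>0$. Among all choices of $M$ sample points with $\mathcal N(A)=\{0\}$, the error $J_G$ is minimized if and only if*

$$A^*A=MI. \tag{3}$$

*The minimum is $\sigma^2\mu/M$.*

**Proof.** *Step 1: the identity.* Let $X$ be any matrix with $XA=I$. Then $\sum_{k,m}X_{km}A_{mk}=\operatorname{tr}(XA)=\mu$. Expanding the square entry by entry and using Eq.(1),

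$$\Big\|X-\frac{A^*}{M}\Big\|_F^2=\|X\|_F^2-\frac2M\operatorname{Re}\sum_{k,m}X_{km}A_{mk}+\frac{\|A\|_F^2}{M^2}=\|X\|_F^2-\frac{\mu}{M}.$$

By Eq.(2), this says

$$E\|f_0-f\|^2=\frac{\sigma^2\mu}{M}+\sigma^2\Big\|X-\frac{A^*}{M}\Big\|_F^2. \tag{4}$$

*Step 2: equality.* By Eq.(4), $J_G\ge\sigma^2\mu/M$. If equality holds, the projection learning operator is $A^*/M$, and $XA=I$ becomes Eq.(3). Conversely, if Eq.(3) holds, then $\mathcal N(A)=\{0\}$ and $X=A^*/M$ satisfies $XA=I$. This $X$ makes the last term of Eq.(4) vanish, so it is the projection learning operator and $J_G=\sigma^2\mu/M$.

*Step 3: attainment.* It remains to find sample points that satisfy Eq.(3). Put $z_l=\prod_{j<l}(2N_j+1)$, so that $z_1=1$, and take

$$x_m=\frac{2\pi m}{M}(z_1,\dots,z_L),\qquad m=1,\dots,M, \tag{5}$$

with each coordinate reduced modulo $2\pi$ into $[-\pi,\pi]$. As $k$ runs through $\Lambda$, the number $\sum_l(k_l+N_l)z_l$ takes each value $0,\dots,\mu-1$ once, since it is the mixed-radix numeral with digits $k_l+N_l\in\{0,\dots,2N_l\}$. Hence, for $k\ne k'$, the integer $d=(k'-k)\cdot z$ satisfies $0<|d|<\mu\le M$, and

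$$(A^*A)_{kk'}=\sum_{m=1}^Me^{2\pi i\,md/M}=0.$$

Each diagonal entry of $A^*A$ equals $M$, so Eq.(3) holds. ∎

Eq.(4) also explains the result. Every unbiased linear learning operator pays $\sigma^2\mu/M$, plus a penalty for its distance from $A^*/M$. Condition (3) says precisely that $A^*/M$ is itself unbiased, so that the penalty can be avoided.

The calculation method and the noise suppression property in [8] (Theorem 4 and Lemma 1 there) now follow at once.

**Corollary 1** *In the setting of Theorem 1, suppose that Eq.(3) holds. Then the projection learning result is*

$$f_0(x)=\frac1M\sum_{m=1}^My_mK(x,x_m).$$

*Moreover, $XAf=f$ and $\|Af\|=\sqrt M\|f\|$ for all $f\in H$. If $u$ is in the range of $A$, then $\|Xu\|=\|u\|/\sqrt M$. If $u$ is orthogonal to that range, then $Xu=0$.*

**Proof.** Step 2 gives $X=A^*/M$, and $A^*y=\sum_my_mK(\cdot,x_m)$. Eq.(3) gives $XAf=f$ and $\|Af\|^2=\langle A^*Af,f\rangle=M\|f\|^2$. For $u=Af$, we therefore have $\|Xu\|=\|f\|=\|u\|/\sqrt M$. For $u$ orthogonal to the range of $A$, we have $A^*u=0$. ∎

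Sugiyama and Ogawa remark that their theorem carries over to every space in which $K(x,x)$ is constant. Steps 1 and 2 used nothing about $H$ except Eq.(1), so they give the following precise version.

**Theorem 2** *Let $H$ be a reproducing kernel Hilbert space of finite dimension $\mu\ge1$ with $K(x,x)=\kappa$ for all $x$, and let the noise be as in Theorem 1. Every choice of $M$ sample points with $\mathcal N(A)=\{0\}$ satisfies*

$$J_G\ge\frac{\sigma^2\mu^2}{\kappa M},$$

*with equality if and only if $A^*A=(\kappa M/\mu)I$. If at least one choice meets this condition, then the minimizers of $J_G$ are exactly the choices that meet it.*

**Proof.** Since $H\neq\{0\}$, we have $\kappa>0$. Multiply the inner product of $H$ by $c=\kappa/\mu$. This divides $K$ and $A^*$ by $c$ and multiplies $J_G$ by $c$. Now $K(x,x)=\mu$, so Eq.(1) holds in any orthonormal basis. Apply Steps 1 and 2, and undo the scaling. ∎

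Table 1 compares the three ways of obtaining the bound and its equality case. Each must be completed by an attainment argument such as Step 3. Against the spectral argument, Eq.(4) removes both the computation of $X$ and the spectral theorem. Against the row-by-row argument, the saving is smaller. There is no proportionality condition to analyze and no constants to determine, and no second inequality is needed for Theorem 2, where the columns of $A$ may have unequal norms.

**Table 1:** Tools used for the lower bound and its equality case.

| Argument | Formula for $X$ | Eigenvalues | Inequality for Theorem 1 | Further inequality for Theorem 2 |
|---|---|---|---|---|
| Spectral | needed | needed | arithmetic–harmonic mean | none |
| Row by row | no | no | Cauchy–Schwarz in each row | arithmetic–harmonic mean |
| Eq.(4) | no | no | a square is nonnegative | none |

## 4 Examples

Two examples illustrate the role of Step 3.

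**(A) Optimal points without a grid.** Let $L=2$, $N_1=N_2=1$ and $M=11$, so that $\mu=9$. A product grid of 11 points has one coordinate constant and violates $\mathcal N(A)=\{0\}$. Eq.(5) gives the points $x_m=\frac{2\pi m}{11}(1,3)$, which attain the minimum $9\sigma^2/11$. For $L=1$, Eq.(5) gives equally spaced points, as in Theorem 2 of [8].

**(B) A space where the condition cannot be met.** Let $H$ have the orthonormal basis $1,e^{ix},e^{3ix}$ on $[-\pi,\pi]$, and let $M=3$. Then $K(x,x)=3=\mu$. Put $\zeta_m=e^{ix_m}$. Eq.(3) would require $\sum_m\zeta_m^j=0$ for $j=1,2,3$. Summing the polynomial

$$p(t)=\prod_{m=1}^3(t-\zeta_m)=t^3+at^2+bt+c$$

over its three roots would then give $0=3c$. This is impossible because $|c|=1$.

Nevertheless, $J_G$ has a minimizer. The points $0,\pi/2,\pi$ give $\det A=-4i\ne0$. Hence, for large $C$, the tuples $(x_1,x_2,x_3,X)$ with $XA=I$ and $\|X\|_F\le C$ form a nonempty compact set, on which $\sigma^2\|X\|_F^2$ attains its minimum. Optimal sample points thus exist, and none of them satisfies Eq.(3). The proviso in the last sentence of Theorem 2 therefore cannot be dropped, and the remark in [8] should be read with it.

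## 5 Conclusion

We proved the optimality condition of Sugiyama and Ogawa for projection learning under white noise, for any number of variables and every $M\ge\mu$. One completed square gives the bound, its equality case and the optimal learning operator, and one geometric series shows that the bound is attained.

## References

[1] G. Ambrus. A short proof for the characterisation of tight frames. arXiv:1403.7382, 2014.

[2] V. K. Goyal, J. Kovačević, and J. A. Kelner. Quantized frame expansions with erasures. *Applied and Computational Harmonic Analysis*, 10(3):203–233, 2001.

[3] H. Hotelling. Some improvements in weighing and other experimental techniques. *Annals of Mathematical Statistics*, 15:297–306, 1944.

[4] F. Y. Kuo, G. Migliorati, F. Nobile, and D. Nuyens. Function integration, reconstruction and approximation using rank-1 lattices. arXiv:1908.01178, 2019.

[5] S. Moriguti. Optimality of orthogonal designs. *Reports of Statistical Application Research, JUSE*, 3, 1954.

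[6] H. Ogawa. Projection filter regularization of ill-conditioned problem. In *Proceedings of SPIE*, 808, 1987.

[7] E. Riccomagno, R. Schwabe, and H. P. Wynn. Lattice-based D-optimum design for Fourier regression. *Annals of Statistics*, 25(6):2313–2327, 1997.

[8] M. Sugiyama and H. Ogawa. Training data selection for optimal generalization in trigonometric polynomial networks. In *Advances in Neural Information Processing Systems 12*, 1999.

[9] M. Sugiyama and H. Ogawa. Active learning for optimal generalization in trigonometric polynomial models. *IEICE Transactions on Fundamentals*, E84-A(9):2319–2329, 2001.
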